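# Minimax range and maximal risk of penalization pursuit for Gaussian curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalization pursuit clusters $N$ curves by fusing their $K$ basis coefficients, with weights inverse to the distances between least squares fits. Its existing guarantees are pointwise. We determine how far they can be made uniform, assuming an orthogonal design, Gaussian errors of common variance $\sigma^2$, and a nonrandom tuning parameter $\lambda$. For each $N$ and all sufficiently large $K$, the estimator is minimax if and only if $\lambda\le4\sigma^2(K-2)/N$. If $K/N\to\infty$, its maximal risk relative to least squares is asymptotic to $1+(1-1/N)(a-2)_+$, where $a=N\lambda/(2\sigma^2K)$. For fixed $N$, growing $K$ and well-separated clusters, clustering consistency has threshold $a=N/n$, where $n$ is the smallest cluster size above one. Together these results give the exact asymptotic cost, in maximal risk, of tuning the method to find the clusters.

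## 1 Introduction

Fusion penalties are used for two purposes at once: to decide which units belong together, and to improve estimation by pooling. Jadhav, Ma, Jiang, Shia and Ma (2018) apply such a penalty to the prevalence trends of 405 diseases. Their method, penalization pursuit, is convex clustering (Hocking et al., 2011) with inverse-distance weights. For a fixed number $N$ of curves, $T$ time points and $K\to\infty$ basis functions, they give conditions for clustering consistency and for an estimation error of order $\sqrt{K/T}$. Ordinary least squares (OLS) attains that order uniformly in the coefficients. It is natural to ask whether fusion can do the same, or even guarantee a risk no larger than that of OLS.

The literature gives partial answers. For two curves, the method applies the positive-part James–Stein rule to their difference, so its minimax range is classical (James and Stein, 1961; Baranchik, 1970). For more curves, Tan and Witten (2015) derive degrees of freedom and prediction bounds with uniform weights. Rosen and Xu (2026) give error bounds for general affinity graphs, and Li and Li (2026) obtain minimax rates for coordinatewise pairwise fusion. Bounds of this type do not decide whether OLS is dominated. Sun, Toh and Yuan (2021) and Dunlap and Mourrat (2024) study recovery of the partition. Srinath and Venkataramanan (2018) construct different, explicit shrinkage rules that seek clusters.

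The closest lower bound is that of Leeb and Pötscher (2008). In fixed dimension, they show that any estimator that consistently detects zero coefficients has unbounded maximal relative risk. When $K$ grows, their argument no longer applies, and we will see that the cost can be finite or even zero.

Our goal is to compute this cost. Under the Gaussian model of Section 2, put

$$a=\frac{N\lambda}{2\sigma^2K},\qquad \Psi_N(a)=1+\frac{N-1}{N}(a-2)_+ .$$

This study contributes in three respects.

- **Maximal risk (Theorem 1).** As $K\to\infty$, the maximal risk relative to OLS is $(1+o(1))\Psi_N(a)$. This holds uniformly in $\lambda$ if $N=o(K)$, and uniformly over $a\ge5$ if $\log N=o(K)$.
- **Minimax range (Theorem 2).** For $K\ge K_0(N)$, the estimator is minimax exactly when $N\lambda\le4\sigma^2(K-2)$. For arbitrary $N$ and $K\ge5$, the condition $N\lambda\le2\sigma^2(K-4)$ is sufficient and $N\lambda\le4\sigma^2K$ is necessary.
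- **Cost of clustering (Theorem 3).** Let $N$ be fixed, let $K\to\infty$, and let the clusters be separated by much more than $\sigma\sqrt{K/T}$. The infimum of the limiting maximal relative risk over consistent tunings is $\Psi_N(N/n)$, where $n$ is the size of the smallest nontrivial cluster.

For $N\ge3$, we know of no earlier minimaxity theorem or sharp maximal risk for this estimator.

## 2 The Gaussian curve model

We observe $Y_i=B\beta_i+\epsilon_i\in\mathbb R^T$ for $i=1,\ldots,N$, where $N\ge2$, $\beta_i\in\mathbb R^K$ and $K\ge5$. The estimate $\hat\beta$ minimizes

$$\frac12\sum_i\|Y_i-B\beta_i\|^2+\lambda\sum_{i<j}\frac{\|\beta_i-\beta_j\|}{\|\hat\beta_i^{ols}-\hat\beta_j^{ols}\|}.$$

Curves with equal estimates form a cluster. We assume throughout:

- **(A1)** $B'B=TI_K$.
- **(A2)** The error coordinates are independent $N(0,\sigma^2)$.
- **(A3)** The parameter $\lambda>0$ is nonrandom.

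The maximal relative risk is

$$\bar R(\lambda)=\sup_\beta\frac{T}{NK\sigma^2}\sum_iE\|\hat\beta_i-\beta_i\|^2 .$$

OLS has constant relative risk one and is minimax. Hence $\bar R\ge1$, with equality exactly when $\hat\beta$ is minimax.

Multiply $\hat\beta_i^{ols},\beta_i,\hat\beta_i$ by $\sqrt T/\sigma$ and call the results $x_i,\theta_i,u_i$. These are the rows of matrices $X,\Theta,U$. The $x_i\sim N(\theta_i,I_K)$ are independent, and $U$ minimizes

$$\frac12\|X-U\|^2+\frac{\lambda}{\sigma^2}\sum_{i<j}\frac{\|u_i-u_j\|}{\|x_i-x_j\|}.\tag{1}$$

Matrix norms and inner products are Frobenius. In all proofs we take $\sigma=1$ and write

$$\Lambda=N\lambda,\qquad m=\binom N2,\qquad G=X-U,\qquad \Delta(\Theta)=E\|U-\Theta\|^2-NK.$$

## 3 Methods

### 3.1 A graph representation

For a pair $e=(i,j)$, write $x_e=x_{ij}=x_i-x_j$, and likewise for the rows of other matrices. Let $d_e=\mathbf e_i-\mathbf e_j\in\mathbb R^N$. Sums over $e$ run over $i<j$. Put

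$$r_e=\|x_e\|,\qquad r_{\min}=\min_er_e,\qquad v_e=x_e/r_e,\qquad V=2\lambda\sum_er_e^{-2}.$$

For the moment, replace $\|u_e\|$ in (1) by $s_e=(\|u_e\|^2+\varepsilon^2)^{1/2}$. At the resulting minimizer define

$$z_e=\frac{u_e}{s_e},\quad c_e=\frac{\lambda}{r_es_e},\quad L=\sum_ec_ed_ed_e',\quad Q=(I+L)^{-1},\quad A=I-Q.$$

The matrix $Q$ is the forest matrix of the graph with conductances $c_e$ (Chebotarev and Shamis, 1997). It is symmetric and doubly stochastic, so $A=\sum_eQ_ed_ed_e'$, where $Q_e=Q_{ij}$. The normal equations give

$$g_i=\lambda\sum_{j\ne i}\frac{z_{ij}}{r_{ij}},\qquad U=QX,\qquad G=AX.\tag{2}$$

Set $\kappa_e=z_e\cdot v_e$ and $y_e=Q_er_es_e/\lambda=Q_e/c_e$. We have $0\le\langle G,U\rangle=\sum_eQ_e\,x_e\cdot u_e=\lambda\sum_e\kappa_ey_e$. Therefore

$$\langle G,X\rangle=\lambda\sum_e\kappa_e=\sum_eQ_er_e^2,\qquad \|G\|^2=\lambda\sum_e\kappa_e(1-y_e)\le\langle G,X\rangle\le\lambda m.\tag{3}$$

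The rows of $G$ sum to zero, so for any vectors $w_1,\ldots,w_N$,

$$\sum_eg_e\cdot w_e=N\sum_ig_i\cdot w_i=\Lambda\sum_e\frac{z_e\cdot w_e}{r_e}.\tag{4}$$

Taking $w_i=g_i$ and expanding squares gives

$$0\le\sum_e\Big\|\frac{\Lambda z_e}{r_e}-g_e\Big\|^2\le N\Big(\frac{\Lambda V}2-\|G\|^2\Big).\tag{5}$$

### 3.2 Risk computation

Both the data and the weights must be differentiated. Put

$$H=\sum_ec_ed_ed_e'\otimes(I-z_ez_e'),\qquad P=(I+H)^{-1}.$$

By (2), the Jacobian of $X\mapsto U$ is $P\{I+\lambda\sum_er_e^{-2}(d_e\otimes z_e)(d_e\otimes v_e)'\}$.

The map is smooth unless two rows of $X$ coincide, and almost every coordinate line misses that set. Also $G$ is bounded, and its derivatives are bounded by a multiple of the integrable function $1+V$. Stein's (1981) identity therefore shows that the excess risk of the smoothed estimator is $EZ_\varepsilon$, where

$$Z_\varepsilon=\|G\|^2-2\operatorname{tr}(I-P)+2W,\qquad W=\lambda\sum_e\frac{(d_e\otimes v_e)'P(d_e\otimes z_e)}{r_e^2}.\tag{6}$$

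Here $|W|\le V$, so $|Z_\varepsilon|\le\lambda m+2NK+2V$.

We next show that $\operatorname{tr}(I-P)\ge(K-1)\operatorname{tr}A$. Let $O_e$ have $K-1$ orthonormal columns perpendicular to $z_e$, let $O=\operatorname{diag}(O_e)$, and let $D$ have rows $\sqrt{c_e}\,d_e'$. Then $L=D'D$ and $H\succeq(D\otimes I)'OO'(D\otimes I)$. The function $f(t)=t/(1+t)$ is increasing and concave, with $f(0)=0$. Hence

$$\operatorname{tr}f(H)\ge\operatorname{tr}f\big(O'(DD'\otimes I)O\big)\ge\operatorname{tr}O'\big(f(DD')\otimes I\big)O=(K-1)\operatorname{tr}f(L).$$

The second step is Jensen's inequality, applied to each eigenvector of $O'(DD'\otimes I)O$. Since $f(H)=I-P$ and $f(L)=A$, the claim follows.

Now let $\varepsilon\to0$ along a fixed sequence. By strong convexity, $U$ tends to the minimizer of (1). Dominated convergence and Fatou's lemma give

$$\Delta=\lim EZ_\varepsilon\le EZ,\qquad Z=\limsup Z_\varepsilon.$$

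For each $X$, take a subsequence that attains this limit superior and along which $z_e,Q,P$ converge. From now on the symbols denote these limits. Thus $s_e=\|u_e\|$, $u_e=s_ez_e$, $\|z_e\|\le1$ and $y_e=Q_er_es_e/\lambda$. Relations (2)–(5) remain true, and

$$Z\le\|G\|^2-2(K-1)\operatorname{tr}A+2W,\qquad W\le V.\tag{7}$$

The subsequence is used only to bound the measurable function $Z$ pointwise.

**Rationale.** In (7), shrinkage costs $\|G\|^2$ and saves about $2K\operatorname{tr}A$. The central step is the comparison

$$\|G\|^2\le\frac\Lambda2\operatorname{tr}A,$$

for which large regular simplices give equality. It would follow from (3) and a general graph inequality, Lemma 1(a), if every $\kappa_e$ were nonnegative. In one dimension, weights that decrease with distance preserve order (Chiquet, Gutierrez and Rigaill, 2017). In higher dimensions we must control pairs whose direction is reversed. Lemma 2 does so using the spread that Gaussian noise gives to the data. Lemma 3 then treats the near-equality cases, which is needed for the exact constant $K-2$.

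## 4 Analysis of the tuning parameter

Theorems 1–3 are stated and proved in Appendix II. Here we describe their consequences for fixed $N$ and $\sigma$, as $K\to\infty$.

The clustering assumption of Jadhav et al. (2018) amounts, in our normalization, to $\lambda/K\to\infty$. By Theorem 1 this forces $\bar R\to\infty$. In particular, their suggested order corresponds to $\lambda\asymp\sqrt{TK}$, which gives a maximal root mean squared error of order $(K/T)^{1/4}$. Their pointwise order $(K/T)^{1/2}$ therefore cannot be made uniform in mean square under that tuning.

A smaller $\lambda$ does restore the uniform order. For well-separated clusters, Theorem 3 shows that any fixed $a>N/n$ gives clustering consistency. The best attainable constants are as follows.

**Table 1.** Infimum of the limiting maximal relative risk over consistent tunings.

| True partition | Infimum |
|---|---|
| One cluster of more than $N/2$ curves, and singletons | $1$, with exact minimaxity for large $K$ |
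| $M\ge2$ equal nontrivial clusters | $1+(1-1/N)(M-2)$ |
| Any partition with a cluster of size two, $N\ge4$ | $(N-3)/2+2/N$ |

Eight clusters of twelve curves, as in the first simulation of that paper, give about $6.9$. A partition of 405 curves containing a pair gives about $201$. These figures illustrate the limit. The prevalence data have only 14 time points, so the asymptotic results do not apply to them directly.

## 5 Discussion

The James–Stein range $\lambda\le2\sigma^2(K-2)$ for two curves extends to $\lambda\le4\sigma^2(K-2)/N$ when $K$ is large enough. Beyond this range, the limiting maximal risk grows linearly in $\lambda$. In the setting of Theorem 3, finding a nontrivial cluster of fewer than $N/2$ curves requires a penalty outside the range.

Several questions remain. The value $K_0(N)$ comes from a compactness argument and is not explicit, although $K\ge C_0N$ suffices to locate the endpoint of $N\lambda/\sigma^2$ within an absolute constant. For $N$ much larger than $K$, our necessary and sufficient conditions differ by a factor $2K/(K-4)$. Unequal variances, nonorthogonal bases and data-driven tuning are not covered.

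## Appendix I: Deterministic properties

The results here hold for limits along any sequence $\varepsilon\to0$. They are invariant under the scaling $(X,\lambda,\nu)\mapsto(tX,t^2\lambda,t^2\nu)$. For $\nu>0$, call $X$ *$\nu$-spread* if

$$\|X'w\|^2\ge\nu\|w\|^2\quad\text{for all }w\perp\mathbf 1.$$

In that case the rows of $X$ are affinely independent and $r_{\min}^2\ge2\nu$.

**Lemma 1 (Graph inequalities).**

(a) For every set $\mathcal F$ of pairs, $\sum_{e\notin\mathcal F}(1-y_e)+2\sum_{e\in\mathcal F}Q_e\le\frac N2\operatorname{tr}A$.

(b) $\operatorname{tr}A\ge\sum_e2\lambda/(\Lambda+r_es_e)$.

(c) $Q_es_e\le\lambda/r_{\min}$ for every $e$.

(d) If $X$ is $\nu$-spread, then $Q_e\le\lambda/(2\nu)$ for every $e$.

(e) $\|z_{ij}+z_{jk}+z_{ki}\|\le1$ for distinct $i,j,k$.

*Proof.* We work with $\varepsilon>0$ and then pass to the limit.

(a) Fix $i$, and put $M_{jk}=Q_{ii}Q_{jk}-Q_{ij}Q_{ik}$ for $j,k\ne i$. By the Schur complement formula, $M/Q_{ii}$ is the inverse of $I+L$ with row and column $i$ deleted. That matrix is strictly diagonally dominant with nonpositive off-diagonal entries, so $M_{jk}\ge0$. (This is the bottleneck inequality of Chebotarev, 2008.) Column $i$ of $(I+L)Q=I$ and the row sums of $Q$ give

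$$Q_{ij}=\sum_{k\ne i}M_{jk}c_{ik},\qquad \sum_{k\ne i}M_{jk}=Q_{ii}-Q_{ij}.$$

Let $S=\{j\ne i:ij\notin\mathcal F\}$ and $S^*=\{k\ne i:ik\in\mathcal F\}$. By symmetry of $M$ and $t+1/t\ge2$,

$$\sum_{j\in S}y_{ij}\ge\sum_{j,k\in S}M_{jk}\frac{c_{ik}}{c_{ij}}\ge\sum_{j,k\in S}M_{jk}=\sum_{j\in S}(Q_{ii}-Q_{ij})-\sum_{k\in S^*}\sum_{j\in S}M_{jk}.$$

For $k\in S^*$ we have $\sum_{j\in S}M_{jk}\le\sum_{j\ne i,k}Q_{jk}=A_{kk}-Q_{ik}$. Thus

$$\sum_{j\in S}(1-y_{ij})\le\sum_{j\in S}(A_{ii}+Q_{ij})+\sum_{k\in S^*}(A_{kk}-Q_{ik}).$$

Sum over $i$ and divide by two. The diagonal terms total $\frac{N-1}2\operatorname{tr}A$, and $\sum_eQ_e=\frac12\operatorname{tr}A$. This gives (a).

(b) Since $A=A^2+QLQ$ and $\sum_ed_ed_e'=NI-\mathbf{11}'$,

$$\operatorname{tr}A=\sum_e\big(N^{-1}\|Ad_e\|^2+c_e\|Qd_e\|^2\big).$$

As $Ad_e+Qd_e=d_e$, each term is at least $2/(N+1/c_e)$ by Cauchy–Schwarz.

(c) Apply the identity $FQ-QF=Q(LF-FL)Q$ to the diagonal matrix $F$ formed from each column of $U$. This gives

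$$Q_{ik}u_{ik}=\sum_{j\ne l}Q_{ij}Q_{kl}\,c_{jl}u_{jl}.$$

The coefficients $Q_{ij}Q_{kl}$ sum to at most one, and $\|c_{jl}u_{jl}\|\le\lambda/r_{\min}$.

(d) Let $e=(i,j)$ maximize $Q_e$. From $Q(I+L)=I$,

$$Q_{ij}=\sum_{l\ne j}c_{jl}(Q_{il}-Q_{ij})\le c_e(Q_{ii}-Q_{ij}).$$

Averaging with the same bound for $j$ gives $Q_e\le\frac12c_ed_e'Qd_e\le c_e\|Qd_e\|/\sqrt2$. Now use $s_e\ge\|X'Qd_e\|\ge\sqrt\nu\|Qd_e\|$ and $r_e\ge\sqrt{2\nu}$.

(e) The points $(u_i,\varepsilon\mathbf e_i/\sqrt2)$ have mutual distances $s_{ij}$. So $z_{ij},z_{jk},z_{ki}$ are projections of the three unit side vectors of a triangle. If its angles are $\phi_1,\phi_2,\phi_3$, the sum of those unit vectors has squared length

$$3-2\sum_l\cos\phi_l=1-8\prod_l\sin(\phi_l/2)\le1.\qquad\square$$

**Lemma 2 (Cost of shrinkage).**

(a) If $X$ is $\nu$-spread and $\Lambda\le4.1\nu$, then $\|G\|^2\le\frac\Lambda2\operatorname{tr}A$. Equality implies $z_e=v_e$ for all $e$.

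(b) Let $\alpha\ge2$ and $\Lambda\le2\alpha\nu$. Suppose that $X$ is $\nu$-spread, or that $\alpha\ge5$ and $r_{\min}^2\ge2\nu$. Then

$$\|G\|^2\le2\nu\operatorname{tr}A+(\alpha-2)\nu(N-1).$$

*Proof.* In (a), set $\alpha=2.05$. Scale so that $2\nu=1$. Then $r_{\min}\ge1$ and $\Lambda\le\alpha$.

Call $e$ *bad* if $\kappa_e<0$ and $y_e>1$. Take $\mathcal F=\{e:y_e\ge1\}$ in Lemma 1(a). Together with (3), this gives

$$\|G\|^2\le\frac\Lambda2\operatorname{tr}A-2\lambda\sum_{e\in\mathcal F}Q_e-\lambda\sum_{e\notin\mathcal F}(1-\kappa_e)(1-y_e)+\lambda\sum_{e\text{ bad}}|\kappa_e|(y_e-1).\tag{8}$$

*Geometry of a bad pair.* Fix a bad pair $e=(i,k)$. Drop its subscript from $r,s,z,y$, and put $\mu=-\kappa_e$. Since $y>1$, we have $s>0$ and $\|z\|=1$. Lemma 1(c) gives $y\le r$. If $X$ is spread, Lemma 1(d) also gives $y\le rs$.

Let $w$ be a unit vector with $t=-w\cdot z\ge0$. For $j\ne i,k$, Lemma 1(e) gives $w\cdot(z_{ij}+z_{jk})\le1-t$. Let $\rho\le\rho'$ be the two lengths $r_{ij},r_{jk}$. Then $\rho\ge1$ and $\rho'\le\rho+r$, so

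$$w\cdot\Big(\frac{z_{ij}}{r_{ij}}+\frac{z_{jk}}{r_{jk}}\Big)\le\frac{1-t}{\rho'}+\frac1\rho-\frac1{\rho'}\le\frac1\rho-\frac t{\rho+r}\le1-\frac t{1+r}.$$

By (2), $g_e$ is $\lambda$ times the sum over $j$ of these vectors, plus $2\lambda z/r$. Hence $w\cdot g_e\le\alpha\{1-t/(1+r)\}$. Since $g_e=x_e-sz$, this reads

$$w\cdot(x_e-qz)\le\alpha,\qquad q=s+\frac{\alpha}{1+r}.$$

The direction of $x_e-qz$ is an allowed choice of $w$, because $(x_e-qz)\cdot z<0$. We conclude that

$$r^2+q^2+2\mu rq\le\alpha^2.\tag{9}$$

*Part (a).* Here (9) gives $r+q\le2.05\sqrt2<2.9$. On the other hand $s>1/r$, so

$$r+q\ge\Big(\frac{16r}{25}+\frac1r\Big)+\Big(\frac{9(1+r)}{25}+\frac2{1+r}\Big)-\frac9{25}\ge\frac85+\frac{6\sqrt2}5-\frac9{25}>2.93.$$

There are therefore no bad pairs, and (8) proves the inequality. Since $Q_e>0$ on $\mathcal F$, equality forces $\mathcal F=\emptyset$ and then $\kappa_e=1$ for all $e$.

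*Part (b).* We claim that each bad pair satisfies

$$\mu(y-1)\le(\alpha/2-1)(1+\mu).\tag{10}$$

This is immediate if $y\le\alpha-1$. Otherwise $y\le r$ and (9) give $r=\alpha-1+\tau$ with $0<\tau<1$. It then suffices to show

$$2\mu\tau\le(\alpha-2)(1-\mu).\tag{11}$$

Note that $rq\ge rs+\alpha-1$, because $r>\alpha-1$.

If $\alpha<5$, then $X$ is spread, so $rs\ge y>\alpha-1$. By (9), $\alpha^2\ge2(1+\mu)rq\ge4(1+\mu)(\alpha-1)$. Hence

$$\mu\le\frac{(\alpha-2)^2}{4(\alpha-1)}\le\frac{\alpha-2}\alpha,$$

which implies (11).

If $\alpha\ge5$, insert $q\ge(\alpha-1)/r$ in (9) and rearrange:

$$2(\alpha-1)(1-\mu)\ge\{r^2-(\alpha-1)^2\}(1-r^{-2})\ge\tfrac{15}{8}(\alpha-1)\tau.$$

Then $(\alpha-2)(1-\mu)\ge45\tau/16$, which again implies (11).

By (3), $\lambda\sum_e(1-\kappa_e)\le\lambda m-\|G\|^2$. Combining this with (8) and (10),

$$\|G\|^2\le\frac\Lambda2\operatorname{tr}A+\Big(\frac\alpha2-1\Big)(\lambda m-\|G\|^2).$$

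Solve for $\|G\|^2$ and use $\Lambda\le2\alpha\nu$ and $\lambda m\le\alpha\nu(N-1)$. $\square$

**Lemma 3 (Near equality).** Fix $N\ge3$ and put $\Sigma=\operatorname{tr}A-2\|G\|^2/\Lambda$. There are $C_N,c_N>0$, independent of $K$, such that:

(a) For every $X$ with distinct rows, $V-\operatorname{tr}A\le C_NV^2$.

(b) If $X$ is $\nu$-spread and $\Lambda\le4.1\nu$, then $W-\operatorname{tr}A\le C_N\Sigma-c_NV^2$.

*Proof.* Scale so that $\Lambda=1$. Then $V\asymp r_{\min}^{-2}$, with constants depending on $N$. By Lemma 1(b) and convexity of $1/t$,

$$V-\operatorname{tr}A\le\frac2N\sum_e\frac{1+r_es_e-r_e^2}{r_e^4}.\tag{12}$$

Since $s_e\le r_e+\|g_e\|\le r_e+2/r_{\min}$, part (a) follows.

If (b) fails, there is a sequence of $(1/4.1)$-spread configurations, indexed by $\ell\to\infty$, with

$$W-\operatorname{tr}A>\ell\,\Sigma-V^2/\ell.\tag{13}$$

Along it $V$ is bounded. Lemma 2(a), part (a) and $W\le V$ give $0\le\Sigma=o(V^2)$. All $u_e,z_e,g_i$ lie in the span of the $x_e$, which we identify with $\mathbb R^{N-1}$. We pass to subsequences freely.

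*Step 1.* We show that, for every $e$,

$$z_e-v_e\to0,\qquad h_e:=z_e/r_e-g_e=o(1/r_{\min}).\tag{14}$$

Suppose first that $r_{\min}\to\infty$. Then $g_e\to0$, which gives the first assertion. The second follows from (5):

$$\sum_e\|h_e\|^2\le\frac N2(V-\operatorname{tr}A+\Sigma)=O(r_{\min}^{-4}).$$

Suppose next that $r_{\min}$ is bounded. We may assume that $Q,G,z_e$ converge, and that for each $e$ either $x_e$ converges or $r_e\to\infty$. The indices split into blocks at bounded mutual distance. After translation, a block $b$ of size $n_b$ converges to a $(1/4.1)$-spread configuration $X_b$.

Between blocks, $z_e/r_e\to0$, and $Q_er_e\to0$ by (3). The limit of (2) thus shows that $G_b$ is the residual of problem (1) for $X_b$ alone, with the same $\lambda$. It also gives $G_b=A_bX_b$ and $A_b\mathbf 1=0$. By affine independence these two equations determine $A_b$, so $A_b$ is the matrix $A$ of the block problem. Applying Lemma 2(a) to each block,

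$$0=\lim\Sigma\ge\sum_b(1-n_b/N)\operatorname{tr}A_b.$$

Some block has $n_b\ge2$, and its trace is positive by Lemma 1(b). So there is only one block, and the limit configuration gives equality in Lemma 2(a).

At that configuration, each $u_e$ is a multiple of $x_e$. No three rows are collinear, so the multiples agree on every triangle and have a common value $t$. Therefore

$$G=\frac{1-t}{N}\sum_ed_ed_e'X=\frac1N\sum_er_e^{-2}d_ed_e'X.$$

Affine independence gives $r_e^{-2}=1-t$. Hence $g_e=v_e/r_e$ and $\langle G,X\rangle=\lambda m$ at the limit. Along the sequence, (3) now forces $\kappa_e\to1$, and (14) follows.

*Step 2.* The vectors $g_e$ sum to zero around a triangle. So (14) gives

$$\frac{x_{ij}}{r_{ij}^2}=\frac{x_{ik}}{r_{ik}^2}-\frac{x_{jk}}{r_{jk}^2}+o(1/r_{\min}).$$

Taking norms, $1/r_{ij}=r_{ij}/(r_{ik}r_{jk})+o(1/r_{\min})$. If $r_{ij}\sim r_{\min}$, this forces $r_{ik}\sim r_{jk}\sim r_{\min}$. Starting from a shortest pair and applying this twice shows that $r_e\sim r_{\min}$ for all $e$. Consequently

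$$r_es_e=r_ez_e\cdot(x_e-z_e/r_e+h_e)\le r_e^2-1+o(1).$$

By (12), $V-\operatorname{tr}A\le o(V^2)$.

*Step 3.* Take $e=(1,2)$ and $f=(1,3)$. For $\varepsilon>0$, keeping only the term $f$ in $H$ gives

$$P\preceq I-\frac{c_f}{1+2c_f}\,d_fd_f'\otimes O_fO_f'.$$

Bound the term $e$ of $W$ using $p'Pq\le(p'Pp+q'Pq)/2$, and bound each other term by its counterpart in $V$. Letting $\varepsilon\to0$,

$$V-W\ge\frac{\lambda^2\sin^2\angle(v_e,z_f)}{2r_e^2(2\lambda+r_fs_f)}.$$

By Steps 1 and 2 the squared sine tends to $3/4$, so the right side is eventually at least $c'V^2$ for some $c'>0$. Thus $W-\operatorname{tr}A\le-(c'-o(1))V^2$, contradicting (13). $\square$

## Appendix II: Statistical properties

We first record two standard Gaussian facts.

*Spread.* A standard Gaussian $p\times q$ matrix with $p\le q$ has smallest singular value below $\sqrt q-\sqrt p-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Restrict $X$ on the left to $\mathbf 1^\perp$, and on the right to $K-N+1$ orthonormal directions perpendicular to all $\theta_e$. The result is a standard Gaussian matrix. So for each $\eta\in(0,1)$ there are $C_\eta,c_\eta>0$ such that, for every $\Theta$,

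$$\Pr\{X\text{ is not }(1-\eta)K\text{-spread}\}\le e^{-c_\eta K}\qquad\text{if }K\ge C_\eta N.\tag{15}$$

Applying this to each pair of rows gives, for $K\ge2C_\eta$,

$$\Pr\{r_{\min}^2<2(1-\eta)K\}\le N^2e^{-c_\eta K}.\tag{16}$$

*Inverse moments.* Put $b_e=\|\theta_e\|$. Then $r_e^2/2$ is distributed as $\chi^2_{K+2J}$, where $J$ is Poisson with mean $b_e^2/4$. The identity $(EJ)\,Eh(J)=E\,Jh(J-1)$ gives

$$(b_e^2+2K-8)\,Er_e^{-2}=E\Big[\frac{2J}{K-4+2J}+\frac{K-4}{K-2+2J}\Big]\le1.\tag{17}$$

Also $EV\le\lambda m/(K-2)$, and $EV^2$ is bounded in $\Theta$. For $K\ge16$,

$$Er_e^{-8}=\frac1{16}E\prod_{l=1}^4(K+2J-2l)^{-1}\le\max(K,b_e^2)^{-4}.$$

Here we used $K-8\ge K/2$ and $E\prod_{l=1}^4(J+l)^{-1}\le(EJ)^{-4}$. Jensen's inequality gives $Er_e^{-2}\ge1/(b_e^2+2K)$. By Minkowski's inequality,

$$(EV^4)^{1/4}\le3EV\qquad(K\ge16).\tag{18}$$

**Theorem 1 (Maximal risk).** Assume (A1)–(A3). For all $N\ge2$, $K\ge5$ and $\lambda>0$,

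$$\bar R(\lambda)\ge(1-2/\sqrt K)^2\,\Psi_N(a).$$

As $K\to\infty$, we have $\bar R(\lambda)/\Psi_N(a)\to1$. The convergence is uniform in $\lambda$ if $N=o(K)$, and uniform over $a\ge5$ if $\log N=o(K)$.

*Proof.* For $a\le2$ the lower bound follows from $\bar R\ge1$. For $a>2$, draw the $\theta_i$ independently from $N(0,(a-1)I_K)$. Then $r_e^2\sim2a\chi_K^2$ has mean $\Lambda$ and variance $8a^2K$.

Taking $w_i=u_i$ in (4) gives $\sum_es_e^2\le\sum_es_e(r_e-\Lambda/r_e)$. By Cauchy–Schwarz,

$$\sum_es_e^2\le\sum_e(r_e-\Lambda/r_e)_+^2\le\sum_e\frac{(r_e^2-\Lambda)^2}{\Lambda}.$$

Let a subscript $c$ denote subtraction of the mean row. Then $E\|U_c\|^2=N^{-1}E\sum_es_e^2\le2a(N-1)$, whereas $E\|\Theta_c\|^2=(a-1)K(N-1)$. Since $U$ and $X$ have the same mean row, the average risk is at least

$$K+(N-1)\big(\sqrt{(a-1)K}-\sqrt{2a}\big)^2.$$

Using $2a\le4(a-1)$ and dividing by $NK$ proves the lower bound.

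For the upper bound, fix $\eta\in(0,1)$ and let $K\ge1/\eta$. Apply Lemma 2(b) with

$$\nu=(1-\eta)K\le K-1,\qquad \alpha=\max(2,a)/(1-\eta).$$

By (15) or (16), its hypothesis fails with probability at most $\pi_K\to0$, uniformly in $\Theta$ and in the stated range of $\lambda$. When it holds, (7) gives

$$Z\le(N-1)K\{(a-2)_++2\eta\}+2V.$$

Otherwise $Z\le\lambda m+2V$, where $\lambda m=aK(N-1)$. Hence

$$\bar R(\lambda)\le\Psi_N(a)+2\eta+a\Big(\pi_K+\frac2{K-2}\Big).$$

Since $\Psi_N(a)\ge\max(1,a/2)$ and $\eta$ is arbitrary, the result follows. $\square$

**Theorem 2 (Minimax range).** Assume (A1)–(A3), with $N\ge2$ and $K\ge5$.

(a) Minimaxity requires $N\lambda\le4\sigma^2K$. If $K\ge N-1$, it requires $N\lambda\le4\sigma^2(K-2)$.

(b) The estimator is minimax if $N\lambda\le2\sigma^2(K-4)$.

(c) There is an absolute constant $C_0$ such that it is minimax if $K\ge C_0N$ and $N\lambda\le4\sigma^2(K-9)$.

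(d) There is $K_0(N)$ such that, for $K\ge K_0(N)$, it is minimax if and only if $N\lambda\le4\sigma^2(K-2)$.

*Proof.* Let $G_0(X)$ have rows $\lambda\sum_{j\ne i}v_{ij}/r_{ij}$. The computations behind (3) and (5) give

$$\langle G_0,X\rangle=\lambda m,\qquad \|G_0\|^2\le\Lambda V/2,$$

with equality for a regular simplex. This vector field also appears in the many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008).

(a) Let $\Theta=t\Theta_0$, where $\Theta_0$ has distinct rows and $t\to\infty$. Consider the event $\|X-\Theta\|\le\sqrt t$. Uniformly on this event and in $\varepsilon\le1$, both $x_e/t$ and $u_e/t$ tend to $\theta_{0,e}$, because $G$ is bounded. Hence $H=O(t^{-2})$ and

$$tG\to G_0(\Theta_0),\qquad t^2\operatorname{tr}(I-P)\to(K-1)V(\Theta_0),\qquad t^2W\to V(\Theta_0).$$

The complement has exponentially small probability, and $EZ_\varepsilon^2$ is bounded. By (6),

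$$t^2\Delta(t\Theta_0)\to\|G_0(\Theta_0)\|^2-2(K-2)V(\Theta_0).$$

Minimaxity requires this limit to be nonpositive for every $\Theta_0$. If $K\ge N-1$, a regular simplex gives $\Lambda\le4(K-2)$.

In general, average over a standard Gaussian $\Theta_0$. Then $EV=\lambda m/(K-2)$. Cauchy–Schwarz against the centered $\Theta_0$ gives

$$E\|G_0\|^2\ge\frac{(\lambda m)^2}{(N-1)K}=\frac{\lambda m\Lambda}{2K}.$$

Hence $\Lambda\le4K$.

(b) We have $\langle G,\Theta\rangle\le\lambda\sum_eb_e/r_e$ and

$$\langle G,U\rangle=\lambda\sum_es_e/r_e\ge\langle G_0,U\rangle=\lambda m-\langle G_0,G\rangle.$$

Therefore

$$\begin{aligned}
\|U-\Theta\|^2-\|X-\Theta\|^2&=2\langle G,\Theta\rangle-2\langle G,U\rangle-\|G\|^2\\
&\le2\lambda\sum_e\Big(\frac{b_e}{r_e}-1\Big)+\|G_0\|^2\\
&\le\lambda\sum_e\Big(\frac{b_e^2+\Lambda}{r_e^2}-1\Big).
\end{aligned}$$

By (17), the expectation is nonpositive when $\Lambda\le2(K-4)$.

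(c) Let $\Omega$ be the event that $X$ is $(40K/41)$-spread. By (15), $\Pr(\Omega^c)\le e^{-cK}$ for an absolute $c>0$, once $C_0$ is large. On $\Omega$, Lemma 2(a) applies and $\Lambda\le2.05\,r_{\min}^2$. Since $s_e\le r_e+2\Lambda/r_{\min}$,

$$\Lambda+r_es_e\le r_e^2(1+3\Lambda/r_{\min}^2)\le7.15\,r_e^2.$$

Lemma 1(b) gives $\operatorname{tr}A\ge V/7.15$. So, on $\Omega$, (7) gives

$$Z\le-16\operatorname{tr}A+2V\le-V/5.$$

Off $\Omega$, (5) and (7) give $Z\le2KV$. By Cauchy–Schwarz and (18),

$$\Delta\le\big\{-\tfrac15+3(2K+1)e^{-cK/2}\big\}EV.$$

This is negative when $C_0$ is large enough.

(d) Necessity is part (a). For sufficiency, first let $N=2$. The estimator keeps the mean row and replaces $\xi=x_{12}/\sqrt2$ by $(1-\lambda/\|\xi\|^2)_+\xi$. This positive-part rule is minimax for $\lambda\le2(K-2)$ (Baranchik, 1970).

Now let $N\ge3$ and $\Lambda\le4(K-2)$. By (7),

$$Z/2\le-(K-2)\Sigma+W-\operatorname{tr}A.$$

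On $\Omega$ we have $\Sigma\ge0$, so Lemma 3(b) gives $Z/2\le-c_NV^2$ once $K-2\ge C_N$. Off $\Omega$, (5) gives $-\Sigma\le V-\operatorname{tr}A$, so Lemma 3(a) gives $Z/2\le KC_NV^2$. By Cauchy–Schwarz and (18),

$$\Delta/2\le\big\{-c_N+9(c_N+KC_N)e^{-cK/2}\big\}EV^2.$$

The bracket depends only on $N$ and $K$, and is negative for $K\ge K_0(N)$. $\square$

**Theorem 3 (Cost of clustering consistency).** Assume (A1)–(A3). Fix $N$ and a true partition with at least one nontrivial cluster, and let $n$ be the smallest nontrivial cluster size. Let $K\to\infty$, with

$$\frac{T\|\beta_i-\beta_j\|^2}{\sigma^2K}\to\infty\quad\text{for }i,j\text{ in different clusters}.$$

Suppose $a\to a_0<\infty$. The probability of recovering the partition tends to one if $a_0>N/n$, and to zero if $a_0<N/n$. Consequently, the infimum of $\liminf\bar R(\lambda)$ over clustering-consistent tuning sequences is $\Psi_N(N/n)$.

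*Proof.* In probability, $r_e^2/(2K)$ tends to one within clusters and to infinity between them. Since $\|G\|^2\le\lambda m=O(K)$, curves from different clusters remain unfused with probability tending to one.

Consider a cluster $S$ of size $p\ge2$. For $i\in S$, let $f_i=\lambda\sum_{j\notin S}z_{ij}/r_{ij}$, which is $o_p(\sqrt K)$. As in (4), for any vectors $w_i$,

$$\sum_{e\subset S}(x_e-u_e-f_e)\cdot w_e=p\lambda\sum_{e\subset S}\frac{z_e\cdot w_e}{r_e}.$$

Taking $w_i=u_i$ gives

$$\sum_{e\subset S}s_e^2\le\sum_{e\subset S}s_e\Big(r_e+\|f_e\|-\frac{p\lambda}{r_e}\Big).$$

Each bracket equals $\sqrt{2K}\,\{1-a_0p/N+o_p(1)\}$. If $a_0>N/n$, the brackets are negative for every nontrivial cluster with probability tending to one, and then all these clusters fuse.

Conversely, suppose a cluster of size $n$ is fused. Taking $w_i=x_i$ gives

$$\sum_{e\subset S}r_e(r_e-\|f_e\|)\le n\lambda\binom n2,$$

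that is, $1+o_p(1)\le a_0n/N$. This has vanishing probability if $a_0<N/n$.

Passing to subsequences, consistency thus requires $\liminf a\ge N/n$, and every fixed $a>N/n$ achieves it. Theorem 1 and the continuity of $\Psi_N$ complete the proof. $\square$

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41.

Chebotarev, P. (2008). A graph bottleneck inequality. arXiv:0810.2732.

Chebotarev, P. and Shamis, E. (1997). The matrix-forest theorem and measuring relations in small social groups. *Autom. Remote Control* 58.

Chiquet, J., Gutierrez, P. and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *J. Comput. Graph. Statist.* 26.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

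Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.* 25.

Hocking, T. D., Joulin, A., Bach, F. and Vert, J.-P. (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML*.

Hoffmann-Ostenhof, M., Hoffmann-Ostenhof, T., Laptev, A. and Tidblom, J. (2008). Many-particle Hardy inequalities. *J. London Math. Soc.* 77.

Jadhav, S., Ma, C., Jiang, Y., Shia, B.-C. and Ma, S. (2018). Pan-disease clustering analysis of the trend of period prevalence. arXiv:1809.06852.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

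Srinath, K. P. and Venkataramanan, R. (2018). Cluster-seeking James–Stein estimators. *IEEE Trans. Inform. Theory* 64.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. *J. Mach. Learn. Res.* 22.

Tan, K. M. and Witten, D. (2015). Statistical properties of convex clustering. *Electron. J. Stat.* 9.
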